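# Convergence of finite-message distributed methods with fixed point constraints: sharp dimension thresholds and independence from ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m\ge2$ users who minimize a sum of private convex functions over the intersection of private fixed point sets in a cube of $\mathbb R^k$. Each user knows its own data exactly, has unlimited computing power, and broadcasts a finite binary string in every round. We ask whether the users can generate a sequence that converges to a solution. For randomized Borel protocols, the best probability of convergence that can be guaranteed on all feasible instances is $1$ for $k\le2$, exactly $1/2$ for $k=3$, and $0$ for $k\ge4$. The negative results need only a linear objective and two constraints, one of which is a half-space. In contrast, the solution set can be approached in every dimension, and convergence is possible under a Hölder error bound. If measurability is not required, then for $k\ge4$ the existence of a deterministic protocol that converges to a solution on all feasible instances is independent of ZFC, provided ZFC is consistent.

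**MSC:** 90C25; 47H09; 68Q11; 03E35; 54E52

**Keywords:** Convergence; Distributed optimization; Fixed point; Communication protocol; Baire category; Independence

## 1 Introduction

Let $\mathbb R^k$ carry its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. If a convex function has minimizers over a closed convex set, the proximal method with a constant stepsize converges to one of them, even when there are many. The situation changes when the constraint is available only as the fixed point set of an operator $T$. Yamada's method [22],

$$x_{n+1}=T\big(x_n-\gamma_n\nabla f(x_n)\big),$$

handles such constraints, but its classical convergence theorem assumes strong convexity, and hence a unique solution.

Now let $\mathcal I=\{1,\dots,m\}$, $m\ge2$, index the users of a network. User $i$ privately holds $T_i$ and $f_i$, and we assume:

(A1) $T_i:\mathbb R^k\to\mathbb R^k$ is strongly quasi-nonexpansive;

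(A2) $f_i:\mathbb R^k\to\mathbb R$ is convex;

(A3) $X_0=[-5,5]^k$ is known to all users, and the set $X$ below is nonempty.

The size of the cube is only a normalization. The users want to solve

$$\begin{aligned}&\text{minimize}\quad F(x):=\sum_{i\in\mathcal I}f_i(x),\\&\text{subject to}\quad x\in X:=X_0\cap\bigcap_{i\in\mathcal I}\operatorname{Fix}T_i.\end{aligned}\tag{1}$$

Its solution set is denoted by $\mathcal S$. Ekkarntrong, Arunrat and Nimana [8] studied a method which, with equal weights, reads

$$x_{n,i}=\operatorname*{argmin}_{u\in X_0}\Big\{f_i(u)+\frac1{2\gamma_n}\|u-T_ix_n\|^2\Big\},\qquad x_{n+1}=\frac1m\sum_{i\in\mathcal I}x_{n,i}.\tag{2}$$

Under demi-closedness and for $\gamma_n\to0$ with $\sum_n\gamma_n=\infty$, they obtain a subsequence converging to a solution. For convergence of the whole sequence they assume that some $f_i$ is strictly convex.

Such extra hypotheses are common. Cabot [6] and Attouch and Czarnecki [1] obtain convergence in hierarchical minimization from summability conditions that tie the parameters to the growth of the constraint function. Failures of particular methods are described in [7, 18, 19]. These results leave open whether a better method could dispense with the extra hypotheses.

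A single user who knew all the data could simply name a solution. To isolate the effect of distributing the data, we give each user complete knowledge of its own data and unlimited computing power, and require only that each message be a finite binary string. This is the model of Tsitsiklis and Luo [20], run for infinitely many rounds. In it, finitely many bits suffice to find an $\varepsilon$-feasible, $\varepsilon$-optimal point; see [21]. That does not make the resulting points converge as $\varepsilon\to0$.

Let $p(k)$ be the best probability of convergence to a solution that a randomized Borel protocol can guarantee on all instances of (1). We prove that, for every $m\ge2$,

$$p(k)=\begin{cases}1,&k\le2,\\ 1/2,&k=3,\\ 0,&k\ge4.\end{cases}\tag{3}$$

The upper bounds hold already when $F$ is linear, all $T_i$ are metric projections, and only two constraints are nontrivial, one of them a half-space. Thus, from dimension three on, no Borel finite-message method converges to a solution on all instances of (1). The obstruction comes from irregular intersections: one protocol approaches $\mathcal S$ on every instance and converges whenever the constraints satisfy a Hölder error bound.

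Measurability plays an essential role. Under the continuum hypothesis there is a deterministic protocol, with no measurability requirement, that converges to a solution on all instances in any dimension. For $k\ge4$, we show that any such protocol yields a perfectly meager set of reals of cardinality continuum. By a theorem of Miller [14], its existence is therefore independent of ZFC, provided ZFC is consistent. We do not settle this last question for $k=3$.

We know of no earlier result on convergence of iterates that covers all protocols in this model. The impossibility theorems of Bastounis, Hansen and Vlačić [2] concern algorithms that must halt with a prescribed accuracy, whereas we ask only for a limit.

Several of our tools are borrowed. The positive results use Tikhonov regularization, facial reduction [5], and Gold's identification by enumeration [9]. The link between success probabilities and teams of deterministic procedures is familiar from Pitt's work on inductive inference [15]. Our three-dimensional body, like the one in [7], is the convex hull of points placed along a convex cylinder. Its translation argument follows the category method used for countable equivalence relations; see [11]. Our use of the continuum hypothesis follows the Kunen–Rao argument on sets generated by rectangles; see [16]. An independence result of a similar flavor in learning theory is [3].

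## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $B(z,\rho)=z+\rho\mathbb B$, $P_C$ for the metric projection onto $C$, and $d_H$ for the Hausdorff distance. We put $Z=\{0,1\}^{\mathbb N}$, and $\mathfrak c$ denotes the cardinality of $\mathbb R$.

An operator $T$ with a fixed point is *strongly quasi-nonexpansive* if, for some $\rho>0$,

$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\quad\text{for all }x\in\mathbb R^k,\ z\in\operatorname{Fix}T.$$

Its fixed point set is closed and convex. Conversely, every nonempty closed convex set $C$ is the fixed point set of the strongly quasi-nonexpansive operator $P_C$.

Let $\mathcal K$ be the space of nonempty compact convex subsets of $X_0$, with the metric $d_H$. Let $\mathcal F$ be the space of restrictions to $X_0$ of convex functions on $\mathbb R^k$, with the uniform metric. All members of $\mathcal F$ are Lipschitz continuous. The *datum* of user $i$ is

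$$d_i=(C_i,f_i)\in\mathcal D:=\mathcal K\times\mathcal F,\qquad C_i=X_0\cap\operatorname{Fix}T_i.$$

The metric space $\mathcal D$ is separable and has cardinality $\mathfrak c$. An *instance* is a tuple $d\in\mathcal D^m$ with $X=\bigcap_iC_i\neq\emptyset$. Its solution set $\mathcal S$ is nonempty, compact and convex, and $x^\circ$ denotes the solution of least norm. In our counterexamples one may take $T_i=P_{C_i}$, so that knowing $T_i$ adds nothing to knowing $C_i$.

A *protocol* works as follows. All users see a random seed $\xi$, uniform on $[0,1]$. In round $n$, user $i$ broadcasts a finite binary string, which is a function of $d_i$, $\xi$ and the strings of the earlier rounds. It then forms an estimate $x_{n,i}\in\mathbb R^k$, which is a function of $d_i$, $\xi$ and all strings broadcast so far.

The protocol is *deterministic* if these functions do not depend on $\xi$. It is *Borel* if, for each round and each history of strings, they are Borel functions of $(d_i,\xi)$. It *succeeds* if all sequences $\{x_{n,i}\}_{n\in\mathbb N}$ converge to the same point of $\mathcal S$. With $m\ge2$ fixed, we define

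$$p(k)=\sup_{\text{Borel protocols}}\ \inf_{\text{instances}}\ \Pr(\text{success}).$$

Private random bits can be extracted from $\xi$. Averaging or other post-processing of the estimates is already part of the model. Some restriction on messages is unavoidable, since one real number can encode a whole datum.

A set $W\subset\mathbb R$ is *perfectly meager* if $W\cap P$ is meager in $P$ for every perfect set $P$. We identify $Z$ with the middle-third Cantor set. For $W\subset Z$ it suffices to test perfect sets $P\subset Z$, because every closed set is the union of a countable set and a perfect or empty set.

**Proposition 2.1** ([13, Theorem 8.38]) *A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set.*

**Proposition 2.2** ([14]) *If ZFC is consistent, then so is ZFC together with the statement that $\mathfrak c=\aleph_2$ and every perfectly meager set of reals has cardinality at most $\aleph_1$.*

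**Proposition 2.3** ([17, Section 18]) *Every point $z$ of a convex set $C$ lies in the relative interior of exactly one face of $C$. This face contains every convex subset of $C$ that has $z$ in its relative interior. Every face $G$ satisfies $G=C\cap\operatorname{aff}G$.*

The next estimate is a variant of a classical one from [10].

**Proposition 2.4** *Let $G_1,\dots,G_m\in\mathcal K$ have a common point $z$, and let $H$ be the affine hull of one of them. Suppose that $\rho>0$ and that, for every $i$,*

$$H\subset\operatorname{aff}G_i,\qquad B(z,\rho)\cap\operatorname{aff}G_i\subset G_i.$$

*Then, for all $x\in X_0$,*

$$\operatorname{dist}\Big(x,\bigcap_iG_i\Big)\le\Big(1+\frac{2\operatorname{diam}X_0}{\rho}\Big)\max_i\operatorname{dist}(x,G_i).$$

*Proof* Let $\eta=\max_i\operatorname{dist}(x,G_i)$, which we may assume positive, and let $x'=P_Hx$. Then $\|x-x'\|\le\eta$ and $\|x'-z\|\le\operatorname{diam}X_0$. For each $i$, write $x'=g_i+e_i$ with $g_i\in G_i$ and $\|e_i\|\le2\eta$. The vector $e_i$ is parallel to $\operatorname{aff}G_i$, so

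$$x'':=\frac{\rho x'+2\eta z}{\rho+2\eta}=\frac{\rho}{\rho+2\eta}\,g_i+\frac{2\eta}{\rho+2\eta}\Big(z+\frac{\rho}{2\eta}e_i\Big)\in G_i.$$

Finally, $\|x''-x'\|\le2\eta\operatorname{diam}X_0/\rho$. □

## 3 Algorithms and convergence results

This section proves the lower bounds in (3). All users form the same estimate $x_n$ from the broadcast strings. An *outer $n$-approximation* of $C\in\mathcal K$ is a polytope with rational vertices that contains $C$ and is contained in $X_0\cap(C+2^{-n}\mathbb B)$.

---

**Algorithm 1: Regularized outer approximation**

**Messages:** In round $n$, user $i$ broadcasts an outer $n$-approximation of $C_i$. It also broadcasts a maximum $f_{i,n}$ of finitely many rational affine functions with $|f_{i,n}-f_i|\le2^{-n}$ on $X_0$.

Let $Y_n$ be the intersection of all polytopes broadcast so far, and let $F_n=\sum_if_{i,n}$. For $V\in\mathcal K$ and $\varepsilon>0$, put

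$$\mu_n(V,\varepsilon)=\operatorname*{argmin}_{x\in V}\{F_n(x)+\varepsilon\|x\|^2\}.$$

**Estimate:** $x_n=\mu_n(Y_n,1/n)$.

---

We make three comments.

(i) Admissible messages exist, and there are countably many possible messages. Each user sends the first admissible one in a fixed list, which makes the protocol Borel.

(ii) The compact sets $Y_n$ decrease to $X$, so $d_H(Y_n,X)\to0$. The users do not know the speed of this convergence, and this is the source of all the difficulties below.

(iii) The algorithms of this section establish what is possible in principle. We make no claim about their efficiency or privacy.

**Lemma 3.1** *Let $\varepsilon_n\ge1/n$ tend to zero, and let $V_n\in\mathcal K$ satisfy $d_H(V_n,X)=o(\varepsilon_n)$. Then $\mu_n(V_n,\varepsilon_n)\to x^\circ$.*

*Proof* Put $y_n=\mu_n(V_n,\varepsilon_n)$. Some point of $V_n$ is within $o(\varepsilon_n)$ of $x^\circ$, and $y_n$ is within $o(\varepsilon_n)$ of $X$. Since $F$ is Lipschitz on $X_0$ and $|F_n-F|\le m2^{-n}$, we obtain

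$$F(y_n)+\varepsilon_n\|y_n\|^2\le F(x^\circ)+\varepsilon_n\|x^\circ\|^2+o(\varepsilon_n),\qquad F(y_n)\ge F(x^\circ)-o(\varepsilon_n).$$

Hence every cluster point of $\{y_n\}$ belongs to $\mathcal S$ and has norm at most $\|x^\circ\|$. It therefore equals $x^\circ$. □

**Theorem 3.2** *For Algorithm 1, in every dimension, the following statements hold:*

(i) *$\operatorname{dist}(x_n,\mathcal S)\to0$ on every instance.*

(ii) *If there are $c,\alpha>0$, not necessarily known to the users, such that*

$$\operatorname{dist}(x,X)\le c\max_i\operatorname{dist}(x,C_i)^\alpha\quad\text{for all }x\in X_0,\tag{4}$$

*then $x_n\to x^\circ$.*

*Proof* Since $x^\circ\in Y_n$, we have $F(x_n)\le F(x^\circ)+o(1)$. All cluster points of $\{x_n\}$ lie in $X$, and (i) follows. Under (4) we have $d_H(Y_n,X)\le c2^{-\alpha n}$, so Lemma 3.1 gives (ii). □

Condition (4) holds if $X$ has nonempty interior, by Proposition 2.4. It also holds if all $C_i$ are semialgebraic, by the Łojasiewicz inequality [4, Section 2.6].

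The next algorithm also handles feasible sets of dimension at most one, without any error bound.

---

**Algorithm 2: Solid or segment**

**Messages:** As in Algorithm 1.

**Estimate:** If $Y_n$ contains a ball of radius $2^{1-n}$, put $x_n=\mu_n(Y_n,1/n)$. Otherwise, choose $a_n,b_n\in Y_n$ at maximal distance by a fixed rule, and put

$$w_n=\max_{x\in Y_n}\operatorname{dist}(x,[a_n,b_n]),\qquad\varepsilon_n=\sqrt{w_n}+\frac1n,\qquad x_n=\mu_n([a_n,b_n],\varepsilon_n).$$

---

**Theorem 3.3** *Algorithm 2 converges to $x^\circ$ whenever $\dim X\in\{0,1,k\}$. In particular, it succeeds on every instance if $k\le2$.*

*Proof* If $\dim X=k$, the first rule applies for all large $n$, and Theorem 3.2 gives the result.

Suppose that $X=[a,b]$, possibly with $a=b$, and that $X$ has empty interior. The first rule never applies. Indeed, if $B(z,2^{1-n})\subset C_i+2^{-n}\mathbb B$ for all $i$, comparison of support functions gives $B(z,2^{-n})\subset X$.

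Every cluster point of $(a_n,b_n)$ is a pair of points of $X$ at distance $\|a-b\|$. Hence $d_H([a_n,b_n],X)\to0$ and $w_n\to0$.

Let $V_n$ be the segment joining the projections of $a$ and $b$ onto $[a_n,b_n]$. Since $a,b\in Y_n$, we have $d_H(V_n,X)\le w_n=o(\varepsilon_n)$. By Lemma 3.1, $y_n:=\mu_n(V_n,\varepsilon_n)\to x^\circ$.

The minimizer of a strictly convex function over a subsegment is the point of that subsegment nearest to the minimizer over the whole segment. Therefore

$$\|x_n-y_n\|\le d_H([a_n,b_n],V_n)\to0.\qquad\square$$

For $k=3$, only the case $\dim X=2$ remains. Here the users can exploit the fact that a convex subset of $\mathbb R^3$ has only countably many faces of dimension at least two. For $C\in\mathcal K$ and $q\in\mathbb R^3$, define the face

$$G(C,q)=\{x\in C:\langle q-P_Cq,x-P_Cq\rangle=0\}.$$

For fixed $q$, the set-valued map $C\mapsto G(C,q)$ has closed graph. It is therefore upper semicontinuous, and Borel as a map into $\mathcal K$.

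Every face $G$ of $C$ with $\dim G\ge2$ equals $G(C,q)$ for some $q\in\mathbb Q^3$. If $\dim G=3$, take $q\in\operatorname{int}C$. If $\dim G=2$, the plane $\operatorname{aff}G$ supports $C$. With $\nu$ an outer normal, any rational point of the open set $\{x+\lambda\nu:x\in\operatorname{ri}G,\ \lambda>0\}$ will do.

Enumerate $\mathbb Q^3=\{q_1,q_2,\dots\}$ and put $G_{ij}=G(C_i,q_j)$. A *hypothesis* is a tuple $(j_1,\dots,j_m,l)\in\mathbb N^{m+1}$. Call it *true* if every $G_{ij_i}$ has dimension $2$ or $3$, and there are a point $z$ and a plane $H\ni z$ such that, for every $i$,

$$\begin{aligned}B(z,1/l)\cap H&\subset G_{ij_i}&&\text{if }\dim G_{ij_i}=2,\\ B(z,1/l)&\subset G_{ij_i}&&\text{if }\dim G_{ij_i}=3.\end{aligned}\tag{5}$$

Fix an enumeration of the hypotheses.

---

**Algorithm 3: Identification of faces ($k=3$)**

**Messages:** In round $n$, user $i$ broadcasts $f_{i,n}$ as before. For each $j\le n$, it also broadcasts $\dim G_{ij}$ and an outer $n$-approximation $G_{ij,n}$ of $G_{ij}$.

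A hypothesis *survives* round $n$ if all $j_i\le n$, all the announced dimensions $\dim G_{ij_i}$ are $2$ or $3$, and the inclusions in (5) hold for some $(z,H)$ with $G_{ij_i,n}$ on their right-hand sides.

**Estimate:** For the first surviving hypothesis, put $V_n=\bigcap_iG_{ij_i,n}$ and $x_n=\mu_n(V_n,1/n)$. If none survives, put $x_n=0$.

---

Dimension is a lower semicontinuous function on $\mathcal K$, so this protocol is Borel as well.

**Theorem 3.4** *If $k=3$ and $\dim X=2$, Algorithm 3 converges to $x^\circ$. Consequently, choosing between Algorithms 2 and 3 with a fair coin succeeds with probability at least $1/2$ on every instance in $\mathbb R^3$.*

*Proof* Take $z\in\operatorname{ri}X$, and let $G_i$ be the face of $C_i$ with $z\in\operatorname{ri}G_i$. By Proposition 2.3, $X\subset G_i$. Thus $\dim G_i\ge2$, and $\operatorname{aff}G_i=\operatorname{aff}X$ when $\dim G_i=2$. These faces give a true hypothesis for large $l$.

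A true hypothesis survives all sufficiently late rounds. Conversely, if a hypothesis survives infinitely many rounds, a cluster point of the corresponding pairs $(z,H)$ shows that it is true. So, from some round on, the algorithm uses the first true hypothesis.

For this hypothesis, $\bigcap_iG_{ij_i}$ is a face of $X$ that contains a disc. Since $\dim X=2$, it equals $X$. At least one $G_{ij_i}$ has dimension two, since otherwise $X$ would contain a ball. Every two-dimensional $G_{ij_i}$ has affine hull $H$. Proposition 2.4 now gives $d_H(V_n,X)=O(2^{-n})$, and Lemma 3.1 gives $x_n\to x^\circ$.

The last assertion follows from this and Theorem 3.3. □

## 4 Counterexamples

We now prove the upper bounds in (3). Only the convergence of the estimates of user 1 will be used. In all instances below, users $i\ge3$ hold $(X_0,0)$.

The first lemma removes interaction from a protocol.

**Lemma 4.1** *There are maps $g_n:Z^m\to\mathbb R^k$, depending only on the first $n$ bits of each argument, with the following property. For every protocol there are maps $\beta_i:\mathcal D\times[0,1]\to Z$ such that*

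$$x_{n,1}\to x\quad\Longrightarrow\quad g_n\big(\beta_1(d_1,\xi),\dots,\beta_m(d_m,\xi)\big)\to x.$$

*The maps $\beta_i$ are Borel if the protocol is Borel, and do not depend on $\xi$ if it is deterministic.*

*Proof* There are countably many pairs consisting of a round $r$ and a history of strings. Let $\beta_i(d_i,\xi)$ list, in a fixed order and in self-delimiting notation, the response of user $i$ to every such pair. The response consists of its message and, for a history that includes round $r$, the first rational vector in a fixed list that is within $1/r$ of its estimate.

From the first $n$ bits of the $m$ lists, reconstruct as many rounds of the actual execution as possible, up to $n$. Let $g_n$ be the rounded estimate of user 1 in the last reconstructed round, or $0$ if there is none. Each round requires only finitely many bits, so the number of reconstructed rounds tends to infinity. □

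Let $U_n(d)$ be the first coordinate of $g_n(\beta_1(d_1,\xi),\dots,\beta_m(d_m,\xi))$, regarded as a random variable.

Let $\mathbb L$ be the space of Borel maps $[0,1]\to Z$, identified when they agree almost everywhere. Give it the metric $\int_0^1\varrho(y(\xi),y'(\xi))\,d\xi$, where $\varrho$ is the usual metric of $Z$. This space is separable. For a Borel protocol, the map

$$\mathbf b_i:\mathcal D\to\mathbb L,\qquad\mathbf b_i(d_i)=\beta_i(d_i,\cdot),$$

is Borel, because its distance to each fixed element of $\mathbb L$ is Borel by Fubini's theorem. When two elements of $\mathbb L$ are close, their first $n$ bits agree with high probability. Hence, for every $n$ and every interval $J$,

$$\Pr(U_n(d)\in J)\ \text{ is a continuous function of }\ \big(\mathbf b_1(d_1),\dots,\mathbf b_m(d_m)\big).\tag{6}$$

The next lemma says that the probability spent on one family of instances cannot be reused for its limit instances.

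**Lemma 4.2** *Let $P$ be a nonempty Polish space. For $t\in P$, let $\{U_n(t)\}_{n\in\mathbb N}$ be real random variables. Assume that $t\mapsto\Pr(U_n(t)\in I)$ is lower semicontinuous for every $n$ and every open interval $I$, and put*

$$\Lambda(t,I)=\limsup_{n\to\infty}\Pr(U_n(t)\in I).$$

*Let $J$ be an open interval, and let $J_1,J_2,\dots$ be open subintervals with pairwise disjoint closures. Suppose that:*

(i) *for every $t\in P$, with probability at least $p$ the sequence $U_n(t)$ converges to a point of $J$;*

(ii) *for every $j$, the set $\{t:\Lambda(t,J_j)\ge\lambda\}$ is dense in $P$.*

*Then $\{t:\Lambda(t,J)\ge\lambda+p\}$ is dense in $P$.*

*Proof* For all $j,l\in\mathbb N$, the set

$$\{t\in P:\Pr(U_n(t)\in J_j)>\lambda-1/l\text{ for some }n\ge l\}$$

is open and dense. By Baire's theorem, the intersection of these sets is dense. Fix $t$ in this intersection, so that $\Lambda(t,J_j)\ge\lambda$ for every $j$.

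Let $\mathcal E$ be the event in (i), and let $\mathcal E_j\subset\mathcal E$ be the event that the limit lies in $\overline{J_j}$. The events $\mathcal E_j$ are disjoint, so $\Pr(\mathcal E_j)\to0$. On $\mathcal E\setminus\mathcal E_j$, the sequence eventually stays in $J\setminus J_j$. Fatou's lemma gives

$$\liminf_{n\to\infty}\Pr(U_n(t)\in J\setminus J_j)\ge p-\Pr(\mathcal E_j).$$

Therefore $\Lambda(t,J)\ge\lambda+p-\Pr(\mathcal E_j)$. Let $j\to\infty$. □

In dimension three, the shape of the first constraint can be public. User 1 keeps only two real parameters private, and user 2 holds one linear inequality.

**Theorem 4.3** *Let $k=3$ and $p>1/2$. For every Borel protocol there is an instance on which it succeeds with probability less than $p$. In this instance, $f_1$ is linear, $f_2=0$, and $C_2$ is the intersection of $X_0$ with a half-space.*

*Proof* Write points of $\mathbb R^3$ as $(u,s,v)$, and let $f_1(u,s,v)=s$.

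*Step 1: the body.* Let $Q\subset[0,1]$ be the middle-third Cantor set, and let $D$ be the set of right endpoints of its bounded gaps. For $q\in D$, let $3\varepsilon_q$ be the length of the gap ending at $q$.

Partition $D$ into sets $D_1,D_2,\dots$, each dense in $Q$, by assigning infinitely many generations of gaps to each set. Choose open intervals $J_1,J_2,\dots\subset(0,1)$ with disjoint closures, and points $c_j\in J_j$. Define

$$\Sigma_\theta=\{(u,\theta,\theta^2/2):0\le u\le1\}\quad(\theta\in Q),$$

$$y_q=(c_j,\ q-\varepsilon_q,\ q^2/2-q\varepsilon_q)\quad(q\in D_j).$$

The union of all the segments $\Sigma_\theta$ and points $y_q$ is compact, because $\varepsilon_q\to0$ along every sequence of distinct endpoints. Let $A$ be its convex hull.

For $\theta\in Q$, let $h_\theta(u,s,v)=v-\theta s+\theta^2/2$. Then $h_\theta=(\theta'-\theta)^2/2$ on $\Sigma_{\theta'}$, and

$$h_\theta(y_q)=(q-\theta)\Big(\frac{q-\theta}2-\varepsilon_q\Big).$$

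The last quantity vanishes for $\theta=q$ and is positive for $\theta>q$. It is also positive for $\theta<q$, because then $q-\theta\ge3\varepsilon_q$. Consequently,

$$A\cap\{h_\theta\le0\}=\begin{cases}\Sigma_\theta,&\theta\in Q\setminus D,\\ \operatorname{conv}(\Sigma_\theta\cup\{y_\theta\}),&\theta\in D.\end{cases}\tag{7}$$

For $\theta\in D_j$, the unique minimizer of $s$ over this set is $y_\theta$, whose first coordinate is $c_j$.

*Step 2: the instances.* For $a\in(0,1)^2$ and $b\in O:=(-1,3)\times(-1,2)$, put

$$C_1(a)=\{(u,s,v+a_1s+a_2):(u,s,v)\in A\},\qquad C_2(b)=X_0\cap\{v\le b_1s+b_2\}.$$

Both sets belong to $\mathcal K$ and depend continuously on their parameters. Let $\varphi(\theta)=(\theta,-\theta^2/2)$.

If $b=a+\varphi(\theta)$ with $\theta\in Q$, then $C_1(a)\cap C_2(b)$ is the image of (7) under a shear that preserves $u$ and $s$. Thus every $(a,\theta)$ defines an instance, and all its solutions have $u\in[0,1]$. If $\theta\in D_j$, the solution is unique and has $u=c_j$.

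*Step 3: the category argument.* By Proposition 2.1, the map $a\mapsto\mathbf b_1(C_1(a),f_1)$ has a continuous restriction to a dense $G_\delta$ set $\Omega_1\subset(0,1)^2$. Likewise, $b\mapsto\mathbf b_2(C_2(b),0)$ has a continuous restriction to a dense $G_\delta$ set $\Omega_2\subset O$. The set

$$P=\{(a,\theta)\in(0,1)^2\times Q:a\in\Omega_1,\ a+\varphi(\theta)\in\Omega_2\}$$

is a $G_\delta$ set, hence Polish. By (6), the probabilities $\Pr(U_n\in I)$ are continuous on $P$.

For each fixed $\theta$, the set of $a$ with $(a,\theta)\in P$ is comeager in $(0,1)^2$. Since $D_j$ is dense in $Q$, the points of $P$ with $\theta\in D_j$ are dense in $P$.

Suppose that the protocol succeeds with probability at least $p$ on all these instances. At the points with $\theta\in D_j$, Fatou's lemma gives $\Lambda(\cdot,J_j)\ge p$. Lemma 4.2, with $J=(-1,2)$ and $\lambda=p$, yields a point at which $\Lambda(\cdot,J)\ge2p>1$. This is impossible. □

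The same body applies directly to method (2), although that method exchanges exact real vectors. Fix its stepsizes and initial point, and take $m=2$, $T_1=P_A$ and $T_2=P_{\{h_\theta\le0\}}$. Every iterate is a continuous function of $\theta\in Q$. Lemma 4.2 with $P=Q$ and $p=\lambda=1$ shows that, for some $\theta$, the iterates do not converge to a solution. Hence strict convexity cannot simply be omitted from [8, Theorem 3.3], whatever stepsize sequence is chosen.

A fourth dimension allows us to prescribe a whole family of planar feasible sets. For $k\ge4$, denote the first four coordinates by $(u,s,v,z)$, and let $f_1=-z$. For a nonempty compact set $E\subset[0,1]^3$ and $t\in[0,1]$, put

$$A(E)=\operatorname{conv}\{(u,t',t'^2/2,z,0,\dots,0):(t',u,z)\in E\},$$

$$H_t=X_0\cap\{v\le ts-t^2/2\}.$$

At a generating point of $A(E)$, we have $v-ts+t^2/2=(t'-t)^2/2$. Therefore

$$A(E)\cap H_t=\operatorname{conv}\{(u,t,t^2/2,z,0,\dots,0):(t,u,z)\in E\}.\tag{8}$$

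If this set is nonempty, we denote by $d(E,t)$ the instance in which user 1 holds $(A(E),f_1)$ and user 2 holds $(H_t,0)$. Its solutions are the points of (8) with largest $z$.

**Theorem 4.4** *Let $k\ge4$ and $p>0$. For every Borel protocol there is an instance $d(E,t)$ on which it succeeds with probability less than $p$.*

*Proof* Choose $r\in\mathbb N$ with $(r+1)p>1$. The map $t\mapsto\mathbf b_2(H_t,0)$ has a continuous restriction to a dense $G_\delta$ subset of $[0,1]$, and this subset contains a Cantor set. Hence there is a homeomorphic embedding $\iota:Z^r\to[0,1]$ such that $\zeta\mapsto\mathbf b_2(H_{\iota(\zeta)},0)$ is continuous.

*Step 1: the construction.* Choose disjoint countable dense sets $D_1,D_2,\dots\subset Z$, with union $D$. Put $j(y)=j$ for $y\in D_j$. Enumerate $D$, and give its $n$th element $y$ the weight $\varepsilon(y)=2^{-n}$.

For words $w$ of length at most $r$ over $\mathbb N$, choose open intervals $J_w$ and nondegenerate compact intervals $I_w\subset J_w$ recursively. Start with $J_\emptyset=(0,1)$, and let $J_{w1},J_{w2},\dots$ be subintervals of $I_w$ with disjoint closures.

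Call $\ell\in\{0,\dots,r\}$ *admissible* for $\zeta\in Z^r$ if $\zeta_1,\dots,\zeta_\ell\in D$. In that case put

$$w_\ell(\zeta)=(j(\zeta_1),\dots,j(\zeta_\ell)),\qquad z_\ell(\zeta)=\sum_{i=1}^{\ell}\prod_{h=1}^{i}\varepsilon(\zeta_h)\in[0,1].$$

The value $\ell=0$ is always admissible, with the empty word and $z_0=0$. Define

$$E=\{(\iota(\zeta),u,z_\ell(\zeta)):\zeta\in Z^r,\ \ell\text{ admissible for }\zeta,\ u\in I_{w_\ell(\zeta)}\}.$$

We check that $E$ is compact. Take a sequence in $E$. Passing to a subsequence, we may assume that $\ell$ is constant, $\zeta^n\to\zeta$ and $u^n\to u$. We may also assume that, for some $\ell'\le\ell$, the first $\ell'$ coordinates of $\zeta^n$ are constant and, if $\ell'<\ell$, the coordinates $\zeta^n_{\ell'+1}$ are pairwise distinct.

In the latter case $\varepsilon(\zeta^n_{\ell'+1})\to0$. So in either case $z_\ell(\zeta^n)\to z_{\ell'}(\zeta)$. Since the intervals are nested, $u\in I_{w_{\ell'}(\zeta)}$. The limit therefore belongs to $E$.

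The numbers $z_\ell(\zeta)$ increase strictly with $\ell$, while the intervals $I_{w_\ell(\zeta)}$ decrease. By (8), for every admissible $\ell$,

$$\text{all solutions of }d(E,\iota(\zeta))\text{ have }u\in I_{w_\ell(\zeta)}\subset J_{w_\ell(\zeta)}.\tag{9}$$

*Step 2: iteration of Lemma 4.2.* The datum of user 1 is now fixed. By (6), the probabilities $\Pr(U_n\in I)$ are continuous functions of $\zeta$. Suppose that the success probability is at least $p$ for all $\zeta$.

We prove the following claim by downward induction on $\ell$. For every prefix $(\zeta_1,\dots,\zeta_\ell)\in D^\ell$, with associated word $w$, the inequality

$$\Lambda(\zeta,J_w)\ge(r-\ell+1)p\tag{10}$$

holds on a dense subset of $P=\{(\zeta_1,\dots,\zeta_\ell)\}\times Z^{r-\ell}$.

For $\ell=r$, this follows from (9) and Fatou's lemma. Let $\ell<r$. The induction hypothesis applies to every extension of the prefix by an element of $D_j$. Since $D_j$ is dense in $Z$, the inequality $\Lambda(\zeta,J_{wj})\ge(r-\ell)p$ holds on a dense subset of $P$, for each $j$. By (9), assumption (i) of Lemma 4.2 holds with $J=J_w$. That lemma gives (10).

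For $\ell=0$ we obtain $1\ge(r+1)p$, a contradiction. □

Theorems 3.3, 3.4, 4.3 and 4.4 together give the first main result.

**Theorem 4.5** *For every $m\ge2$, formula (3) holds. The value $1$ for $k\le2$ is attained by a deterministic Borel protocol. The value $1/2$ for $k=3$ is attained by a Borel protocol that uses one shared random bit.*

## 5 Protocols without measurability

We now consider deterministic protocols given by arbitrary functions. Messages are still finite strings.

**Theorem 5.1** *Let $\mathcal D_0\subset\mathcal D$ have cardinality at most $\aleph_1$. In every dimension, there is a deterministic protocol that succeeds on all instances in $\mathcal D_0^m$. In particular, under the continuum hypothesis there is one that succeeds on all instances.*

*Proof* Well-order $\mathcal D_0$ so that each element has at most countably many predecessors. For $a\in\mathcal D_0$, let $e(a,1),e(a,2),\dots$ list $a$ and all its predecessors, with repetitions allowed. Fix an injection $\kappa:\mathcal D_0\to Z$. For $d\in\mathcal D_0^m$, let $\sigma(d)$ be the solution of least norm if $d$ is an instance, and $0$ otherwise.

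A hypothesis is now a tuple $(i,j_1,\dots,j_m)$. It asserts that

$$d_l=e(d_i,j_l)\quad\text{for all }l\in\mathcal I.$$

Some hypothesis is true: take for $i$ a user whose datum is largest in the well-order.

In round $n$, user $i$ broadcasts the first $n$ bits of $\kappa(d_i)$ and of $\kappa(e(d_i,j))$ for every $j\le n$. For every $(j_1,\dots,j_m)\in\{1,\dots,n\}^m$, it also broadcasts a rational vector within $1/n$ of

$$\sigma\big(e(d_i,j_1),\dots,e(d_i,j_m)\big).$$

The users select the first hypothesis, in a fixed enumeration, that has all $j_l\le n$ and agrees with the broadcast bits. They output its associated vector, or $0$ if there is no such hypothesis.

Every false hypothesis is rejected from some round on, because $\kappa$ is injective. A true hypothesis is never rejected once $n\ge\max_lj_l$. Thus the selection eventually equals the first true hypothesis, and the estimates converge to $\sigma(d)$. □

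Conversely, the responses of a user who holds only a half-space must encode a very thin set of reals.

**Theorem 5.2** *Let $k\ge4$. If a deterministic protocol, measurable or not, succeeds on all instances $d(E,t)$, then there is a perfectly meager set of reals of cardinality $\mathfrak c$.*

*Proof* Apply Lemma 4.1, and put

$$y(t)=\beta_2(H_t,0),\qquad W=\{y(t):t\in[0,1]\}\subset Z.$$

For $E=[0,1]\times\{0\}\times\{0\}$, the instance $d(E,t)$ has exactly one feasible point, and its second coordinate is $t$. As the other data are fixed, $y(t)$ determines this point through the limit of $g_n$. So $y$ is injective, and $W$ has cardinality $\mathfrak c$.

Let $P\subset Z$ be perfect. Let $W'$ consist of the points of $W\cap P$ all of whose neighborhoods meet $W\cap P$ in an uncountable set. Then $(W\cap P)\setminus W'$ is countable, hence meager in $P$. It remains to prove that $W'$ is meager in $P$, and we may assume that it is nonempty.

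The set $W'$ has no isolated points, so it has disjoint countable dense subsets $L_0$ and $L_1$. Enumerate $y^{-1}(L_0\cup L_1)=\{t_1,t_2,\dots\}$ without repetitions. Define $u_l\in\{0,1\}$ by $y(t_l)\in L_{u_l}$. The set

$$E=\big([0,1]^2\times\{0\}\big)\cup\{(t_l,u_l,2^{-l}):l\in\mathbb N\}$$

is compact. By (8), $d(E,t)$ is an instance for every $t\in[0,1]$. Moreover, $d(E,t_l)$ has a unique solution, with first coordinate $u_l$.

For $\eta\in Z$, let $U_n(\eta)$ be the first coordinate of

$$g_n\big(\beta_1(A(E),f_1),\ \eta,\ \beta_3(X_0,0),\dots,\beta_m(X_0,0)\big).$$

Each $U_n$ is locally constant. The sequence $U_n$ converges at every point of $W$, with limit $0$ on $L_0$ and limit $1$ on $L_1$. Hence $W'$ is covered by the closed sets

$$R_N=\{\eta\in\overline{W'}:|U_n(\eta)-U_N(\eta)|\le1/3\text{ for all }n\ge N\},\qquad N\in\mathbb N.$$

Suppose that some $R_N$ contains a nonempty relatively open subset of $\overline{W'}$. Shrink that subset so that $U_N$ is constant on it. It contains a point of $L_0$ and a point of $L_1$, and the limits at these points differ by at most $2/3$. This is a contradiction.

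Thus every $R_N$ is nowhere dense in $\overline{W'}$, and therefore in $P$. Hence $W$ is perfectly meager. □

**Theorem 5.3** *Assume that ZFC is consistent, and fix $k\ge4$ and $m\ge2$. The following statement can be neither proved nor refuted in ZFC: there is a deterministic protocol with finite messages that succeeds on every instance of problem (1).*

*Proof* The continuum hypothesis is consistent with ZFC by Gödel's theorem [12, Chapter 13], and it implies the statement by Theorem 5.1. The theory in Proposition 2.2 implies the negation of the statement by Theorem 5.2. □

For $k\le2$, the statement is a theorem of ZFC by Theorem 3.3. For $k=3$, it follows from the continuum hypothesis, and Theorem 4.3 shows that no Borel protocol can witness it. Whether ZFC alone provides a non-Borel protocol in dimension three remains open.
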